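# Diffusion Makes Spectral Ranking Nearly Minimax for Every Similarity Class and Sampling Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

When there are fewer pairwise comparisons than items, a ranking method has to borrow information from similar items. Varma, Jain and Gilbert proposed doing so by composing the RankCentrality Markov chain with a diffusion, and left the sample complexity of such methods open. We determine it up to logarithmic factors. Consider any class of bounded scores defined by graph smoothness constraints, such as the Lipschitz functions of an arbitrary metric or the Sobolev ball of an arbitrary graph. For every sampling distribution and every number of comparisons, we construct a diffusion for which one stationary distribution attains the minimax risk up to two logarithmic factors. No connectivity, spectral gap or manifold assumption is needed. The way the diffusion is applied matters: on a three-dimensional grid the original algorithm needs polynomially many comparisons to estimate the scores, while ours needs polylogarithmically many with the same kernel. The proofs rest on an exact identity for stationary distributions and a new decomposition theorem for pairs of graph Laplacians.

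## 1 Introduction

This paper concerns rank aggregation when comparisons are *scarce* and something is known about which items are *similar*. For example, a retailer may list a million products and hold ten thousand recorded choices between pairs of them. Most products then appear in no comparison. The recorded pairs are also far from uniform, since popular products are shown more often and many choices are between near-duplicates. Product descriptions, however, indicate which products should perform alike. We would like to know how well the products can be ranked, and whether a spectral method can do that well.

We work in the Bradley-Terry-Luce (BTL) model. Each of $n$ items has a score $w_i=e^{\theta_i}$, and $j$ beats $i$ with probability
$$P_{ij}=\frac{w_j}{w_i+w_j}.$$
From $m$ comparisons, RankCentrality forms a Markov chain $\hat Q$ that moves from losers to winners, and returns its stationary distribution. Varma, Jain and Gilbert (2020) replaced $\hat Q$ by $\hat QD$, where the stochastic matrix $D$ diffuses between similar items. They reported good empirical results, asked how $D$ should be chosen, and left guarantees for diffusion as future work.

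Our contributions are the following.

1. The main result is Theorem 4. For every similarity class, every sampling distribution and every $m$, we construct a diffusion with which Algorithm 1 is minimax optimal up to logarithmic factors. For Lipschitz or Sobolev classes with bounded dynamic range, the factor is $O(\log^2(mn))$, uniformly over all metrics, graphs and sampling distributions.
2. Theorem 2 is a bias-variance bound for Algorithm 1 with an *arbitrary* diffusion and an *unknown* sampling distribution. For the Gaussian kernel in dimension $d$ it gives the rate $m^{-2/(d+2)}$ up to logarithms.
3. Theorem 1 shows that the algorithm had to be changed. On a $d$-dimensional grid with $m\ll n^{1-2/d}$, the stationary distribution of $\hat QD$ is nearly constant on most items, for every kernel width.

## 2 Related Works

RankCentrality is due to Negahban, Oh and Shah (2017), and Chen et al. (2019) proved it optimal for top-$K$ ranking under uniform sampling. For general designs, Yang and Ma (2026) give entrywise bounds once the comparison graph has algebraic connectivity of order $\log n$, which forces $m\gtrsim n\log n$. Shah et al. (2016) obtained the minimax rate $n/m$ in the squared Laplacian semi-norm, using constrained maximum likelihood. Yang et al. (2024) and Lee, Makur and Singh (2026) reweight comparisons by semidefinite programming to restore a spectral gap. We also reweight, but there need not be any gap to restore.

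With item features, Chau, Cucuringu and Sejdinovic (2020) propose further spectral methods and compare them empirically. Fan, Hou and Yu (2024) and Liu et al. (2026) analyze likelihood methods with linear covariate effects. Bong et al. (2020) and Karlé and Tyagi (2023) smooth comparison counts over time. Pseudo-comparisons are a familiar regularizer; see Glickman (2026). We know of no earlier consistency result for a RankCentrality method with $m=o(n)$.

In regression, Green, Balakrishnan and Tibshirani (2021) prove that Laplacian smoothing is optimal on low-dimensional neighborhood graphs. Nadler, Srebro and Zhou (2009) found that it degenerates when labels are scarce, and Theorem 1 is an analogue of their observation.

The closest result to Theorem 4 is that of Juditsky and Nemirovski (2018). They show that in Gaussian linear models, linear estimators are nearly minimax over any intersection of centered ellipsoids. Our semidefinite description of the rate and our lower bound adapt their approach. Their estimators use arbitrary signed filters, whereas a diffusion must be nonnegative and a stationary distribution is nonlinear in the data. Our upper bound shows that these restrictions cost only a logarithm.

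Two further ideas are borrowed. Testing a stationarity equation against the reciprocal of its solution goes back to Moser (1961) and Donsker and Varadhan (1975). Localizing a spectral embedding by a nonlinear map comes from higher-order Cheeger inequalities (Lee, Oveis Gharan and Trevisan, 2014). Koutis, Miller and Peng (2014) give a first-order Cheeger inequality for pairs of Laplacians.

## 3 Spectral Methods

We observe $m\ge1$ independent BTL comparisons among $n\ge2$ items, and assume $\max_{i,j}w_i/w_j\le b$. The pair in each comparison is drawn from a distribution that does not depend on $w$. These distributions may differ, and $\mu$ denotes their average, so $\sum_{i<j}\mu_{ij}=1$ and $\mu_{ji}=\mu_{ij}$. This covers both i.i.d. sampling and any fixed comparison graph. Let $C_{ij}$ be the number of times $i$ lost to $j$.

Write $\nabla_{ij}z=z_i-z_j$ and $h(x)=\min\{x^2,|x|\}$. Our loss is
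$$\mathcal L(\hat\theta,\theta)=\sum_{i<j}\mu_{ij}\,h\big(\nabla_{ij}(\hat\theta-\theta)\big).$$
It agrees with the squared Laplacian semi-norm when all pairwise errors are at most one. On a fresh pair drawn from $\mu$, the excess log loss is at most $\mathcal L$, and the excess probability of naming the wrong winner is at most $\sqrt{\mathcal L}$.

**Problem.** Given the comparisons and a class $\Theta$ containing $\theta$, make $\sup_{\theta\in\Theta}\mathbb E\,\mathcal L(\hat\theta,\theta)$ as small as possible.

For symmetric edge weights $\nu_{ij}\ge0$, let $\nu_i=\sum_{j\ne i}\nu_{ij}$ and $\Delta_\nu=\operatorname{diag}(\nu_i)$. The Laplacian $L_\nu$ is defined by $z^\top L_\nu z=\sum_{i<j}\nu_{ij}(\nabla_{ij}z)^2$, and satisfies $L_\nu\preceq2\Delta_\nu$. We write $\|z\|_A^2=z^\top Az$, and $n_+(X)$ for the number of positive eigenvalues of a symmetric matrix $X$. The symbol $\lesssim$ hides only absolute constants.

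The RankCentrality chain has $\hat Q_{ij}=C_{ij}/m$ for $i\neq j$, and its diagonal makes it row-stochastic. Given features $x_i$, Varma et al. (2020) return the stationary distribution of $\hat QD^{(\sigma)}$, where
$$D^{(\sigma)}_{ia}=\frac{\exp(-\|x_i-x_a\|^2/\sigma^2)}{\sum_{c}\exp(-\|x_i-x_c\|^2/\sigma^2)}.$$
Their *decayed* variant replaces $D^{(\sigma)}$ by a convex combination of $D^{(\sigma)}$ and $I$.

### 3.1 Warm-up: One-Sided Diffusion Degenerates

The chain $\hat QD$ diffuses at every step, but can follow a comparison only from an item that has one. With scarce data, the diffusion dominates.

**Theorem 1.** *Let $D$ be symmetric and stochastic with positive entries. Let $\gamma=1-\lambda_2(D)$ be its spectral gap and $\ell=\max_i(1-D_{ii})$. For every set of $m$ comparisons, the stationary distribution $\hat w$ of $\hat QD$ satisfies*
$$\frac1{n^2}\sum_{i,j}\min\Big\{1,\ \log^2\frac{\hat w_i}{\hat w_j}\Big\}\le\frac{16\,\ell\,m}{\gamma\,n}.$$

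The proof, in Appendix A, uses the fact that $\hat w$ is almost harmonic for $D$ on the items that were never compared.

**Example.** Let the items be $\mathbb Z_q^d$, with $q$ prime and $d\ge3$ fixed, and let $x_i=(\cos\frac{2\pi i_s}{q},\sin\frac{2\pi i_s}{q})_{s\le d}$. Then $D^{(\sigma)}$ is the $d$-th tensor power of a positive semidefinite circulant matrix. Let $\ell_1$ be the off-diagonal mass in a row of that matrix. Since $1-\cos(2\pi s/q)\ge8/q^2$ for $s\not\equiv0$, and $q$ is prime, we have $\gamma\ge8\ell_1/q^2$. Also $\ell\le d\ell_1$.

The bound in Theorem 1 is therefore at most $2d\,m/n^{1-2/d}$, for every $\sigma$. Decay does not change $\ell/\gamma$. So if $m=o(n^{1-2/d})$, almost all predicted winning probabilities tend to $1/2$. For uniform $\mu$ and $\theta_i=\cos(2\pi i_1/q)$, the loss stays bounded away from zero.

This is a statement about the scores. Their order may still carry information.

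## 4 Regularizing the Comparison Counts

The matrix $m\hat Q$ has nearly $m$ units of mass on a typical diagonal entry, and multiplication by $D$ turns that mass into ties between neighbors. We instead give each item as much diagonal mass as it has comparisons, and we diffuse both the loser and the winner.

Let $D\in\mathbb R^{n\times N}$ be row-stochastic with no zero column. The $N$ states may be the items themselves, clusters or landmarks. Define
$$\tau_a=\max_iD_{ia},\qquad r=r(D)=\sum_a\tau_a\in[1,N].$$
The number $r$, known as the Shtarkov sum (Shtarkov, 1987), will act as the effective number of items. We also allow symmetric pair weights $H_{ij}\in[0,1]$, equal to one by default.

> **Algorithm 1** (Two-sided Diffusion RankCentrality). Input: $C$, $D$, $H$.
> 1. Set $\tilde C_{ij}=H_{ij}C_{ij}$ for $i\ne j$, and $\tilde C_{ii}=\sum_{j\ne i}(\tilde C_{ij}+\tilde C_{ji})$.
> 2. Set $M=D^\top\tilde CD+\frac{\lambda}{r}\tau\tau^\top$, where $\lambda=32\log(2mN)$.
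> 3. Compute the stationary distribution $p$ of the chain that moves from $a$ to $c\ne a$ with probability $M_{ac}/(\mathbf 1^\top M\mathbf 1)$.
> 4. Return $\hat\theta=D\log p$.

All entries of $M$ are positive, so $p$ is unique and positive. From now on $\Lambda=\log(2bmN)$.

**Theorem 2.** *For all $\mu$, $m$, $\theta$ and all fixed $D$ and $H$, Algorithm 1 satisfies*
$$\mathbb E\sum_{i<j}\mu_{ij}H_{ij}\,h\big(\nabla_{ij}(\hat\theta-\theta)\big)\lesssim b^2\Big(\min_{\eta\in\mathbb R^N}\sum_{i\ne j}\mu_{ij}H_{ij}\sum_aD_{ia}(\theta_i-\eta_a)^2+\frac{r(D)\,\Lambda}{m}\Big).$$

*Proof outline.* The full proof is in Appendix B. For every positive vector $v$, stationarity gives
$$\sum_{a,c}M_{ac}\,v_a\,(e^{u_a-u_c}-1)=0,\qquad u=\log(p/v).\tag{1}$$
Up to a bias term, the linear part of (1) pairs $u$ with a mean-zero noise vector. The convex remainder dominates the loss. Thus (1) plays the role of the basic inequality for an M-estimator, and no eigenvector perturbation bound is needed. ∎

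**Example.** Suppose the scores are constant on $K$ clusters and $D$ averages within clusters. The bias vanishes and $r=K$, so the risk is $O(b^2K\Lambda/m)$. With no side information, $D=I$ gives $O(b^2n\Lambda/m)$ on every comparison graph, connected or not.

### 4.1 Gaussian Kernels

Let $\mathcal N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover the features.

**Corollary 3.** *Suppose $|\theta_i-\theta_j|\le\|x_i-x_j\|$ for all $i,j$. Run Algorithm 1 with $D^{(\sigma)}$, where $\sigma=\varepsilon\sqrt{\log 2n}$. For every $\mu$,*
$$\mathbb E\,\mathcal L\lesssim b^2\Big(\varepsilon^2\Lambda^2+\frac{\mathcal N(\varepsilon)\Lambda}{m}\Big).$$
*If $\mathcal N(\varepsilon)=O(\varepsilon^{-d})$, then $\varepsilon=m^{-1/(d+2)}$ gives $\mathbb E\,\mathcal L=O(b^2\Lambda^2m^{-2/(d+2)})$.*

The proof is in Appendix B. The algorithm does not use $\mu$, and the features can be placed arbitrarily. In the example of Section 3.1, a polylogarithmic number of comparisons now suffices.

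### 4.2 Choosing the Diffusion

Corollary 3 is a worst-case bound, and a given problem may be much easier. We now match the minimax risk of each class under each sampling distribution.

Call $A$ a *Dirichlet matrix* if it is a graph Laplacian plus a nonnegative diagonal matrix. A *similarity class* is a set
$$\Theta=\{\theta:\ \theta^\top A_s\theta\le1\ \text{ for } s=1,\dots,J\}$$
defined by Dirichlet matrices $A_s$ and contained in the box $\|\theta\|_\infty\le\frac12\log b$. The box can itself be imposed by $n$ diagonal constraints. One constraint per pair gives the Lipschitz class of any metric. One Laplacian constraint gives the Sobolev ball of any weighted graph. Intersections combine several kinds of features.

The rate is the value of a semidefinite program:
$$\rho=\max\Big\{\operatorname{tr}(L_\mu\Sigma):\ \Sigma\succeq0,\ \ \operatorname{tr}(A_s\Sigma)\le1\ \text{for all } s,\ \ L_\mu^{1/2}\Sigma L_\mu^{1/2}\preceq\tfrac1mI\Big\}.\tag{2}$$

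**Theorem 4.** *Let $\Theta$ be any similarity class, $\mu$ any sampling distribution, and $m\ge1$.*

*(a) There are an $n\times n$ diffusion $D$ and weights $H$ for which Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta}\mathbb E\,\mathcal L\lesssim b^2\log(2bmn)\,\rho .$$
*They are computed from $(\Theta,\mu,m)$ by $O(\log(2bmn))$ semidefinite programs and eigendecompositions. For uniform $\mu$ one can take $H\equiv1$.*

*(b) Every estimator satisfies*
$$\sup_{\theta\in\Theta}\mathbb E\,\mathcal L\ge\frac{\rho}{20\,(1+2\log b)\log(15J)}.$$

The Lagrange multipliers of (2) combine the constraints into one Dirichlet matrix $A$, and $D$ will be a heat kernel built from $A$. The difficulty is a mismatch between pairs and items. The minimax risk counts the directions in which the *Laplacian* of the design exceeds $A$. The bias in Theorem 2 is weighted by degrees, so the heat kernel has to preserve every direction in which the *degree matrix* exceeds $A$. The second count can be far larger, for instance when most comparisons are between near-duplicates.

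The next theorem shows that the mismatch can always be removed by discarding pairs whose differences $A$ already controls.

**Theorem 5** (Thinning). *Let $A$ be a positive definite Dirichlet matrix, $\nu$ edge weights, and $k\geq1$ an integer with $n_+(L_\nu-A)\le k$. Let $R\geq0$ be an integer with $2^R\ge\operatorname{tr}(A^{-1}\Delta_\nu)$. Then there are weights $0\le\nu'\le\nu$ with*
$$L_{\nu-\nu'}\preceq2R\,A\qquad\text{and}\qquad n_+(\Delta_{\nu'}-17A)<16k.$$

*Proof outline for Theorems 4 and 5.* If no admissible deletion of edges reduces the degrees enough, duality gives an embedding of low $A$-energy that separates the endpoints of many edges. We combine it with the spectral embedding of $(\Delta_\nu,A)$ to contradict $n_+(L_\nu-A)\le k$. Repeated deletion halves a potential in each round and proves Theorem 5 (Appendix C). The retained fractions form $H$, and the retained degrees set the speed of the heat kernel. Theorem 2 then bounds the loss on retained pairs, and the smoothness of the output bounds it on discarded pairs. The lower bound is Assouad's argument on a cube built from the optimal $\Sigma$ (Appendix D). ∎

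**Remark.** Theorem 4 uses $\mu$, which is known for a fixed comparison graph and whenever the experimenter draws the pairs. It also applies when $m$ training pairs and $m$ unlabeled query pairs are drawn i.i.d. from an unknown law. Couple the $k$-th training pair with the $k$-th query pair, and condition on the unordered couples. The training pairs remain independent, and $\mu$ becomes the observed empirical law of all $2m$ pairs. The average loss on the query pairs is at most $2\mathcal L$.

## 5 Conclusion

One stationary distribution of diffused comparison counts is nearly minimax for every similarity class, sampling distribution and sample size. We do not know whether the logarithmic factors are necessary, and we have not optimized the dependence on $b$. It also remains open whether the rate $\rho$ can be attained on fresh pairs when $\mu$ is unknown.

# Appendices

| Symbol | Meaning |
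|---|---|
| $L_\nu$, $\Delta_\nu$, $\nu_i$ | Laplacian, degree matrix and degrees of the weights $\nu$ |
| $D_i$ | row $i$ of $D$, written as a column vector |
| $\operatorname{Var}_i(z)$ | variance of $z_a$ when $a$ is drawn from $D_i$ |
| $\tau_a$, $r$ | $\max_iD_{ia}$ and $\sum_a\tau_a$ |
| $\lambda$, $\Lambda$ | $32\log(2mN)$ and $\log(2bmN)$ |
| $\operatorname{osc}z$ | $\max z-\min z$ |
| $X^+$, $X\circ Y$ | pseudoinverse and entrywise product |

We identify quadratic forms with their matrices.

## A Degeneracy of One-Sided Diffusion

*Proof of Theorem 1.* Let $O$ be the set of items in no comparison, so at most $2m$ items lie outside $O$. Put $z=\log\hat w$. The vector $\hat w^\top\hat Q$ is nonnegative and agrees with $\hat w$ on $O$. Stationarity therefore gives $\hat w_i\ge\sum_{j\in O}D_{ij}\hat w_j$. Divide by $\hat w_i$ and sum over $i\in O$:
$$\sum_{i,j\in O}D_{ij}(e^{z_j-z_i}-1)\le\sum_{i\in O,\,j\notin O}D_{ij}\le2m\ell.$$
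By symmetry of $D$ and $\cosh x-1\ge x^2/2$, we get $\sum_{i,j\in O}D_{ij}(\nabla_{ij}z)^2\le4m\ell$. The remaining ordered pairs $i\ne j$ have total weight at most $4m\ell$. Hence
$$\sum_{i,j}D_{ij}\min\{1,(\nabla_{ij}z)^2\}\le8m\ell.$$

The Gaussian kernel is positive semidefinite, so there are vectors $F_i$ with $\|F_i-F_j\|^2=1-e^{-(\nabla_{ij}z)^2}$. This lies between $\frac12\min\{1,(\nabla_{ij}z)^2\}$ and $\min\{1,(\nabla_{ij}z)^2\}$. The Poincaré inequality
$$\frac\gamma n\sum_{i,j}\|F_i-F_j\|^2\le\sum_{i,j}D_{ij}\|F_i-F_j\|^2$$
finishes the proof. ∎

## B Convergence of Algorithm 1

We use three facts about $h$.

- **(h1)** We have $h(x+y)\le2h(x)+2h(y)$, because $\sqrt h$ is increasing and concave in $|x|$, hence subadditive.
- **(h2)** The function $\psi(x)=e^x-1-x$ satisfies $\psi\ge h/3$. Indeed $\psi(x)/x^2$ is increasing and $\psi(-1)=1/e$, which handles $x\geq-1$. Convexity gives $\psi(x)\ge|x|/e$ for $x\le-1$.
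- **(h3)** Let $g_s(x)=\min\{1,(x-s)_+\}$. Then $\int_{\mathbb R}(g_s(x)-g_s(y))^2\,ds=\tilde h(x-y)$, where $\tilde h(x)=x^2-|x|^3/3$ for $|x|\le1$ and $\tilde h(x)=|x|-1/3$ otherwise. The function $\tilde h$ is convex, and $\frac23h\le\tilde h\le h$.

Let $\hat\nu_{ij}=H_{ij}(C_{ij}+C_{ji})$ and $\nu_{ij}=\mathbb E\hat\nu_{ij}=m\mu_{ij}H_{ij}$. On $\mathbb R^N$ define
$$U(z)=\sum_{i<j}\nu_{ij}\sum_{a,c}D_{ia}D_{jc}(z_a-z_c)^2,\qquad V(z)=\sum_i\nu_i\operatorname{Var}_i(z),$$
$$T(z)=\frac1{2r}\sum_{a,c}\tau_a\tau_c(z_a-z_c)^2=\min_x\sum_a\tau_a(z_a-x)^2.$$
Note that $U=D^\top L_\nu D+V$. Let $U^h$ be $U$ with $h(z_a-z_c)$ in place of $(z_a-z_c)^2$.

Fix $\eta\in[\min\theta,\max\theta]^N$ and put
$$u=\log p-\eta,\qquad v=e^\eta,\qquad\beta=\sum_i\nu_i\sum_aD_{ia}(\theta_i-\eta_a)^2.$$
A hat on $U$, $V$ or $\beta$ means that $\nu$ is replaced by $\hat\nu$. After shifting $\theta$ and $\eta$ by a common constant, we may assume that all $w_i$ and $v_a$ lie in $[1,b]$.

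**Lemma 6.** *Always $\operatorname{osc}u\le2\Lambda$ and $\mathcal L(\hat\theta,\theta)\le2\Lambda$.*

*Proof.* The entries of $\tilde C$ sum to at most $3m$. So $M_{ac}$ lies between $\frac\lambda r\tau_a\tau_c$ and $\kappa\frac\lambda r\tau_a\tau_c$, where $\kappa=1+3mr/\lambda\le2mN$. The stationarity equation is
$$\sum_ap_aM_{ac}=p_c\sum_aM_{ca}.\tag{3}$$
It places every $p_c$ within a factor $\kappa$ of $\sum_a\tau_ap_a/r$. Thus $\operatorname{osc}\hat\theta\le\operatorname{osc}\log p\le2\log(2mN)$. Both claims follow, since $\eta$ and $\theta$ have oscillation at most $\log b$ and $h(x)\le|x|$. ∎

Let $i_k$ be the loser and $j_k$ the winner of comparison $k$. Define the noise vector
$$\xi=\sum_{k=1}^mH_{i_kj_k}\,w_{i_k}\,(D_{i_k}-D_{j_k}).$$

**Lemma 7** (Basic inequality). *Always*
$$\tfrac16\hat U^h(u)+\tfrac12(\hat V+\lambda T)(u)\le|\xi^\top u|+3b^2\hat\beta+\lambda b^2r.$$

*Proof.* Multiplying (3) by $v_c/p_c$ and summing over $c$ gives (1). Next, for $y,\omega\ge1$ and $x\in\mathbb R$,
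$$y(e^x-1)\ge\omega x+\tfrac12\psi(x)-2(y-\omega)^2.\tag{4}$$
To see this, put $y'=y-\frac12$ and $\omega'=\omega-\frac12$. Then $y(e^x-1)-\omega x-\frac12\psi(x)=y'(e^x-1)-\omega'x$. Its minimum over $x$ is $\omega'-y'-\omega'\log(\omega'/y')$, which is at least $-(\omega'-y')^2/y'$ because $\log s\le s-1$.

Split $M$ as
$$M=\sum_kH_{i_kj_k}D_{i_k}D_{j_k}^\top+M',\qquad M'=D^\top\Delta_{\hat\nu}D+\tfrac\lambda r\tau\tau^\top.$$
We apply (4) to each term of (1), with $y=v_a$ and $x=u_a-u_c$.

In the $k$-th summand take $\omega=w_{i_k}$. By (h2) and $|v_a-w_i|\le b|\eta_a-\theta_i|$, these terms contribute at least
$$\xi^\top u+\tfrac16\hat U^h(u)-2b^2\hat\beta.$$

In $M'$ take $\omega=(v_a+v_c)/2$. The linear terms cancel because $M'$ is symmetric. Also $\psi(x)+\psi(-x)\ge x^2$ and $\frac12\sum_{a,c}M'_{ac}(z_a-z_c)^2=(\hat V+\lambda T)(z)$. So these terms contribute at least
$$\tfrac12(\hat V+\lambda T)(u)-(\hat V+\lambda T)(v).$$
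Finally, $\operatorname{Var}_i(v)\le\sum_aD_{ia}(v_a-w_i)^2$ gives $\hat V(v)\le b^2\hat\beta$, and $T(v)\le b^2r$. ∎

**Lemma 8.** *The vector $\xi$ lies in the range of $\hat U$, and $\mathbb E\,\xi^\top\hat U^+\xi\le2b^2r$.*

*Proof.* Condition on the unordered pairs. For a pair $\{i,j\}$, the summand of $\xi$ is $H_{ij}(D_i-D_j)$ times a scalar. The scalar equals $w_i$ with probability $P_{ij}$ and $-w_j$ otherwise, so it has mean zero and variance $w_iw_j\le b^2$. Put $G=D^\top L_{\hat\nu}D$. Then $\xi$ lies in the range of $G\preceq\hat U$, and its conditional second moment is at most $b^2G$.

Let $Z=D^\top\Delta_{\hat\nu}D$, and let $Y$ be diagonal with $Y_{aa}=\sum_i\hat\nu_iD_{ia}$. Then $G\preceq2Z$, $\hat V=Y-Z$ and $Z_{aa}\le\tau_aY_{aa}$. For $X\succ0$, the quantity $\operatorname{tr}G(G+X)^{-1}=N-\operatorname{tr}X(G+X)^{-1}$ is increasing in $G$. Hence, for $\epsilon>0$,
$$\operatorname{tr}G(G+\hat V+\epsilon I)^{-1}\le2\operatorname{tr}Z(Y+Z+\epsilon I)^{-1}\le2\operatorname{tr}Z(Y+\epsilon I)^{-1}\le2r.$$
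Letting $\epsilon\to0$ gives $\operatorname{tr}(G\hat U^+)\le2r$. ∎

We use the following case of Tropp (2012, Theorem 1.1).

**Lemma 9** (Matrix Chernoff). *Let $X_k$ be independent random matrices of dimension at most $N$, with $0\preceq X_k\preceq\epsilon I$ and $\sum_k\mathbb EX_k=I$. Then $\sum_kX_k\succeq I/2$ with probability at least $1-Ne^{-1/(8\epsilon)}$.*

**Proposition 10.** *There is an event $\mathcal G$ of probability at least $1-1/m$ such that*
$$\mathbb E\,\mathbf 1_{\mathcal G}\Big[\sum_{i<j}\nu_{ij}h\big(\nabla_{ij}(\hat\theta-\theta)\big)+V(u)+T(u)\Big]\lesssim b^2(\beta+r\Lambda).$$

*Proof.* Lemma 6 gives $\hat U(u)\le2\Lambda\hat U^h(u)$. By Cauchy-Schwarz,
$$|\xi^\top u|\le\big(\xi^\top\hat U^+\xi\big)^{1/2}\hat U(u)^{1/2}\le6\Lambda\,\xi^\top\hat U^+\xi+\tfrac1{12}\hat U^h(u).$$
Lemmas 7 and 8, with $\mathbb E\hat\beta=\beta$, now give
$$\mathbb E\big[\hat U^h(u)+\hat V(u)+\lambda T(u)\big]\lesssim b^2(\beta+r\Lambda).\tag{5}$$

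Since $D_{ia}\le\tau_a$, one comparison contributes at most $4T$ to $\hat U$, and likewise to $\hat V$. All these forms vanish on constants, and $T$ is positive definite on $\mathbf 1^\perp$. On that subspace, whiten by $U+\lambda T$ and split $\lambda T$ into $\lceil\lambda\rceil$ equal deterministic summands. Lemma 9 applies with $\epsilon=4/\lambda$ and failure probability $1/(2m)$. The same argument works for $V$. We obtain an event $\mathcal G$ of probability at least $1-1/m$ on which
$$U\preceq2(\hat U+\lambda T),\qquad V\preceq2(\hat V+\lambda T).$$
Apply the first inequality to the vectors $g_s(u)$ and integrate over $s$. By (h3), $U^h(u)\le3(\hat U^h(u)+\lambda T(u))$ on $\mathcal G$.

Finally, $\hat\theta-\theta=Du+(D\eta-\theta)$. By (h1), Jensen's inequality for $\tilde h$, and $L_\nu\preceq2\Delta_\nu$,
$$\sum_{i<j}\nu_{ij}h\big(\nabla_{ij}(\hat\theta-\theta)\big)\le3U^h(u)+2\|D\eta-\theta\|_{L_\nu}^2\le3U^h(u)+4\beta.$$
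Combining these bounds with (5) proves the claim. ∎

*Proof of Theorem 2.* Clipping $\eta$ to $[\min\theta,\max\theta]$ does not increase $\beta$, so Proposition 10 applies to a minimizer. Divide its bound by $m$. By Lemma 6, the complement of $\mathcal G$ contributes at most $2\Lambda/m$, and $r\geq1$. ∎

*Proof of Corollary 3.* Write $D_{ia}=K_{ia}/Z_i$, with $K_{ia}=e^{-\|x_i-x_a\|^2/\sigma^2}$ and $Z_i=\sum_aK_{ia}\ge1$. Then $\|x_i-x_a\|^2\le\sigma^2\log(1/D_{ia})$. The entropy of $D_i$ is at most $\log n$, so the choice $\eta=\theta$ has bias at most $2\sigma^2\log n$.

Suppose $\|x_i-x_{i'}\|\le\varepsilon$. If $\|x_i-x_a\|\le\sigma\sqrt{\log2n}$, then $\|x_{i'}-x_a\|^2\le\|x_i-x_a\|^2+3\sigma^2$. Otherwise $K_{ia}\le1/(2n)$. In both cases $K_{ia}\le e^3K_{i'a}+1/(2n)$. Exchanging $i$ and $i'$ and summing over $a$ gives $Z_{i'}\le e^4Z_i$. Hence $D_{ia}\le e^7D_{i'a}+1/(2n)$.

Choosing one item $i'$ in each covering set gives $r\le e^7\mathcal N(\varepsilon)+\frac12$. Now apply Theorem 2. ∎

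## C Thinning a Pair of Laplacians

If $\Sigma$ is the Gram matrix of vectors $F_i$, then
$$\operatorname{tr}(L_\nu\Sigma)=\sum_{i<j}\nu_{ij}\|F_i-F_j\|^2,\qquad\operatorname{tr}(\Delta_\nu\Sigma)=\sum_{i<j}\nu_{ij}\big(\|F_i\|^2+\|F_j\|^2\big).$$
The first lemma lets us pass from the second kind of sum to the first.

**Lemma 11.** *Let $(F_i)$ and $(G_i)$ be families of Euclidean vectors, and let $\Sigma$ be the Gram matrix of $(F_i)$. Put $a_{ij}=\|F_i\|^2+\|F_j\|^2$ and $g_{ij}=\|G_i-G_j\|^2$. There is a matrix $W\succeq0$ with unit diagonal such that vectors $\Psi_i$ with Gram matrix $\Sigma\circ W$ satisfy*
$$\tfrac12\min\{a_{ij},g_{ij}\}\le\|\Psi_i-\Psi_j\|^2\le2\|F_i-F_j\|^2+g_{ij}.$$

*Proof.* For indices with $F_i,F_j\ne0$, set
$$W_{ij}=\frac{2\|F_i\|\|F_j\|}{a_{ij}+g_{ij}}=2\int_0^\infty\|F_i\|e^{-s\|F_i\|^2}\cdot\|F_j\|e^{-s\|F_j\|^2}\cdot e^{-s\|G_i-G_j\|^2}\,ds.$$
This is a mixture of positive semidefinite kernels, with entries in $[0,1]$ and unit diagonal. Extend it by an identity block on the indices with $F_i=0$. If $F_i=0$, then $\|\Psi_i-\Psi_j\|^2=\|F_j\|^2$ and both bounds hold.

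Otherwise, write $a=a_{ij}$ and $g=g_{ij}$. Then
$$\|\Psi_i-\Psi_j\|^2=a-2W_{ij}\langle F_i,F_j\rangle\ge a-\frac{a^2}{a+g}=\frac{ag}{a+g}\ge\tfrac12\min\{a,g\}.$$
The same quantity equals $W_{ij}\|F_i-F_j\|^2+(1-W_{ij})a$, and
$$(1-W_{ij})a=\frac{a}{a+g}\Big((\|F_i\|-\|F_j\|)^2+g\Big)\le\|F_i-F_j\|^2+g.\qquad∎$$

**Lemma 12** (One round). *Let $A$ be a positive definite Dirichlet matrix with $n_+(L_\nu-A)\le k$. Let $\Sigma\succeq0$ satisfy $\Delta_\nu^{1/2}\Sigma\Delta_\nu^{1/2}\preceq I$. Then there are weights $0\le\nu'\le\nu$ with*
$$L_{\nu-\nu'}\preceq2A,\qquad\operatorname{tr}(\Delta_{\nu'}\Sigma)\le4k+4\operatorname{tr}(A\Sigma).$$

*Proof.* Minimize $\operatorname{tr}(\Delta_{\nu'}\Sigma)$ over $0\le\nu'\le\nu$ subject to $L_{\nu-\nu'}\preceq2A$. The matrix constraint is strict at $\nu'=\nu$, so strong duality holds. Write $\Sigma$ as the Gram matrix of $(F_i)$, and a multiplier $\Gamma\succeq0$ as the Gram matrix of $(G_i)$. Minimizing the Lagrangian edge by edge shows that the optimal value is
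$$\sup_{\Gamma\succeq0}\Big[\sum_{i<j}\nu_{ij}\min\{a_{ij},g_{ij}\}-2\operatorname{tr}(A\Gamma)\Big].\tag{6}$$

Fix $\Gamma$ and let $\Omega=\Sigma\circ W$, with $W$ from Lemma 11. By the Schur product theorem,
$$\Delta_\nu^{1/2}\Omega\Delta_\nu^{1/2}=(\Delta_\nu^{1/2}\Sigma\Delta_\nu^{1/2})\circ W\preceq I\circ W=I.$$
Since $L_\nu\preceq2\Delta_\nu$, every eigenvalue of $\Omega^{1/2}(L_\nu-A)\Omega^{1/2}$ is at most $2$. At most $k$ of them are positive. Therefore
$$\operatorname{tr}(L_\nu\Omega)\le2k+\operatorname{tr}(A\Omega).$$

Because $A$ is a Dirichlet matrix and $\Omega_{ii}=\Sigma_{ii}$, the upper bound in Lemma 11 gives $\operatorname{tr}(A\Omega)\le2\operatorname{tr}(A\Sigma)+\operatorname{tr}(A\Gamma)$. The lower bound then gives
$$\sum_{i<j}\nu_{ij}\min\{a_{ij},g_{ij}\}\le2\operatorname{tr}(L_\nu\Omega)\le4k+4\operatorname{tr}(A\Sigma)+2\operatorname{tr}(A\Gamma).$$
Substitute this into (6). ∎

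*Proof of Theorem 5.* Put $K=16k$, and let $e_K$ be the $K$-th elementary symmetric polynomial. We may assume $K\le n$, since otherwise $\nu'=\nu$ works. The function $e_K^{1/K}$ is concave on the nonnegative orthant (Marcus and Lopes, 1957).

Let $X=\Delta_\nu^{1/2}A^{-1}\Delta_\nu^{1/2}$ have eigenvalues $\gamma_l$ and orthonormal eigenvectors $\phi_l$. Put $y_l=(\gamma_l-16)_+$ and define the potential
$$\Phi(\nu)=e_K(y)^{1/K}\le\operatorname{tr}X\le2^R.$$
Suppose $n_+(\Delta_\nu-17A)\ge K$. Then at least $K$ of the $y_l$ exceed one, so $\Phi(\nu)>1$. We show that one round halves $\Phi$.

Let $\omega_l=y_l\,\partial_le_K(y)/e_K(y)$. These numbers lie in $[0,1]$, sum to $K$, and vanish unless $\gamma_l>16$. For $\gamma_l>16$, put $f_l=A^{-1}\Delta_\nu^{1/2}\phi_l/\gamma_l$. Then $\Delta_\nu^{1/2}f_l=\phi_l$ and $\|f_l\|_A^2=1/\gamma_l$. Thus $\Sigma=\sum_l\omega_lf_lf_l^\top$ satisfies the hypothesis of Lemma 12, and $\operatorname{tr}(A\Sigma)\le K/16=k$.

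Let $\nu'$ be given by that lemma. Write $\Delta_{\nu'}=B\Delta_\nu$, with $B$ diagonal and $0\preceq B\preceq I$, and set $o_l=\phi_l^\top B\phi_l$. Then
$$\sum_l\omega_lo_l=\operatorname{tr}(\Delta_{\nu'}\Sigma)\le8k=K/2.$$

Put $Y=\sum_ly_l\phi_l\phi_l^\top$. The matrix that replaces $X$ is
$$B^{1/2}XB^{1/2}\preceq16I+B^{1/2}YB^{1/2}.$$
By Weyl's monotonicity theorem, the new values $y'_l$ are bounded, in sorted order, by the eigenvalues of $Y^{1/2}BY^{1/2}$. Now $e_K$ of those eigenvalues is the sum of the principal $K\times K$ minors of that matrix in the basis $(\phi_l)$. Its diagonal entries there are $y_lo_l$, so Hadamard's inequality gives $e_K(y')\le e_K(y\circ o)$. By concavity and homogeneity,
$$\Phi(\nu')\le e_K(y\circ o)^{1/K}\le\nabla\big(e_K^{1/K}\big)(y)\cdot(y\circ o)=\frac{\Phi(\nu)}K\sum_l\omega_lo_l\le\frac{\Phi(\nu)}2.$$

The hypothesis $n_+(L_\nu-A)\le k$ is inherited by $\nu'$, so we can repeat until $n_+(\Delta_{\nu'}-17A)<K$. This takes at most $R$ rounds, because a round is needed only while $\Phi>1$. Each round removes a Laplacian bounded by $2A$. ∎

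## D Proof of Theorem 4

Put $L=mL_\mu$. Throughout, $N=n$ and $\Lambda=\log(2bmn)$.

### D.1 The Upper Bound

**Step 1: one Dirichlet matrix.** Program (2) is strictly feasible. It is bounded, since boundedness of $\Theta$ implies $\sum_sA_s\succ0$. By duality there are $\alpha_s\ge0$ and $Z\succeq0$ with
$$L\preceq A_\alpha+L^{1/2}ZL^{1/2},\qquad\sum_s\alpha_s+\operatorname{tr}Z=m\rho,\qquad\text{where }A_\alpha=\sum_s\alpha_sA_s.$$
At most $k=\lfloor2m\rho\rfloor$ eigenvalues of $Z$ exceed $1/2$. If $L^{1/2}z$ is orthogonal to their eigenvectors, then $\|z\|_L^2\le2\|z\|_{A_\alpha}^2$. Hence $n_+(L-2A_\alpha)\le k$.

If $k=0$, then $\|\theta\|^2_{L_\mu}\le2\rho$ on $\Theta$. The choice $D=\mathbf 1\mathbf 1^\top/n$, $H\equiv1$ returns a constant vector, whose loss is at most $2\rho$.

So assume $k\ge1$, that is, $m\rho\geq\frac12$. Let $A=2A_\alpha+I/(bn)$. Then
$$n_+(L-A)\le k,\qquad\|\theta\|_A^2\le2m\rho+1\le4m\rho\quad\text{for all }\theta\in\Theta.\tag{7}$$

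**Step 2: the weights.** We have $\operatorname{tr}(A^{-1}\Delta_{m\mu})\le2bmn$. Apply Theorem 5 to $m\mu$, with $R=\lceil\log_2(2bmn)\rceil\lesssim\Lambda$. This gives $\nu\le m\mu$ with
$$L_{m\mu-\nu}\preceq2RA,\qquad n_+(\Delta_\nu-17A)<16k.\tag{8}$$
Set $H_{ij}=\nu_{ij}/(m\mu_{ij})$, and $H_{ij}=1$ when $\mu_{ij}=0$.

For uniform $\mu$ we have $\Delta_{m\mu}\preceq L$ on $\mathbf 1^\perp$. Then $n_+(\Delta_{m\mu}-17A)\le k+1$, so (8) holds with $\nu=m\mu$ and $H\equiv1$.

**Step 3: the diffusion.** The vector $A\mathbf 1$ has positive entries, so
$$\bar A=A-\frac{A\mathbf 1\mathbf 1^\top A}{\mathbf 1^\top A\mathbf 1}$$
is a graph Laplacian. It satisfies $\|z\|^2_{\bar A}=\min_x\|z-x\mathbf 1\|_A^2$. In particular $\bar A\preceq A$, and (8) implies $L_{m\mu-\nu}\preceq2R\bar A$. Define
$$\Pi=\operatorname{diag}(\pi_i)=\Delta_\nu+\frac{I}{bn},\qquad D=\exp(-t\,\Pi^{-1}\bar A),\qquad t=54\Lambda.$$
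This is the transition matrix at time $t$ of a continuous-time chain reversible with respect to $\pi$. It is row-stochastic, has positive diagonal, and is self-adjoint in $\ell_2(\pi)$.

**Step 4: the effective number of items.** We have $\Pi-18A\preceq\Delta_\nu-17A$, and $A-\bar A$ has rank one. So $n_+(\Pi-18\bar A)\le16k$. Equivalently, $\Pi^{-1}\bar A$ has at most $16k$ eigenvalues below $1/18$.

Split $D=D'+D''$ along these eigenvalues and the rest. Then $D'$ has rank at most $16k$, and $D''$ has norm at most $e^{-3\Lambda}$ in $\ell_2(\pi)$. Since $\pi_a/\pi_i\le2bmn$, every entry of $D''$ is at most $e^{\Lambda/2-3\Lambda}\le n^{-2}$ in absolute value.

For each $a$, pick $i(a)$ with $D_{i(a)a}=\tau_a$. Let $S$ be the matrix whose row $a$ is the indicator of $i(a)$, so that $r(D)=\operatorname{tr}(SD)$. The matrix $SD'$ has rank at most $16k$. Its absolute row sums are at most $1+1/n$, which bounds the modulus of each of its eigenvalues. Therefore
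$$r(D)\le16k(1+1/n)+1/n\le25k\le50\,m\rho.$$

**Step 5: the retained pairs.** Take $\eta=\theta$. By $1-e^{-tx}\le tx$ and (7),
$$\beta\le\sum_{i,a}\pi_iD_{ia}(\theta_i-\theta_a)^2=2\,\theta^\top\Pi(I-D)\theta\le2t\|\theta\|^2_{\bar A}\le8t\,m\rho.$$
With $u=\log p-\theta$, Proposition 10 gives
$$\mathbb E\,\mathbf 1_{\mathcal G}\Big[\sum_{i<j}\nu_{ij}h\big(\nabla_{ij}(\hat\theta-\theta)\big)+V(u)+T(u)\Big]\lesssim b^2\Lambda\,m\rho.\tag{9}$$

**Step 6: the discarded pairs.** We have $\hat\theta-\theta=Du-(I-D)\theta$. By the spectral theorem, $\|(I-D)\theta\|^2_{\bar A}\le\|\theta\|^2_{\bar A}\le4m\rho$. The inequality $2tx\,e^{-2tx}\le1-e^{-2tx}$ gives
$$2t\|Du\|^2_{\bar A}\le\|u\|_\Pi^2-\|Du\|_\Pi^2=\sum_i\pi_i\operatorname{Var}_i(u)\le V(u)+T(u),$$
where the last step uses $\operatorname{Var}_i\le T$. Since $h(x)\le x^2$,
$$\sum_{i<j}(m\mu_{ij}-\nu_{ij})\,h\big(\nabla_{ij}(\hat\theta-\theta)\big)\le2R\|\hat\theta-\theta\|^2_{\bar A}\le\frac{2R}{t}\big(V(u)+T(u)\big)+16R\,m\rho.$$

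Together with (9), this gives $\mathbb E\,\mathbf 1_{\mathcal G}\mathcal L\lesssim b^2\Lambda\rho$. By Lemma 6, the complement of $\mathcal G$ contributes at most $2\Lambda/m\le4\Lambda\rho$. This proves (a). ∎

### D.2 The Lower Bound

Let $\Sigma$ be optimal in (2). Apply $\Sigma^{1/2}$ to an orthonormal eigenbasis of $\Sigma^{1/2}L\Sigma^{1/2}$. This gives $L$-orthogonal vectors $f_1,\dots,f_n$ with
$$\sum_lf_lf_l^\top=\Sigma,\qquad\gamma_l:=\|f_l\|_L^2\le1,\qquad\sum_l\gamma_l=m\rho.$$
For uniform signs $\epsilon\in\{\pm1\}^n$, put $\theta^\epsilon=\delta\sum_l\epsilon_lf_l$, where $\delta^{-2}=4\log(15J)$.

**Most of the cube lies in $\Theta$.** For each $s$, we have $\|\theta^\epsilon\|_{A_s}^2=\delta^2\epsilon^\top X\epsilon$, where $X\succeq0$ has trace $\operatorname{tr}(A_s\Sigma)\le1$. With $g$ a standard Gaussian vector,
$$\mathbb Ee^{\epsilon^\top X\epsilon/4}=\mathbb Ee^{g^\top X^{1/2}\epsilon/\sqrt2}\le\mathbb Ee^{g^\top Xg/4}=\det(I-X/2)^{-1/2}\le\sqrt2.$$
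Markov's inequality and a union bound give $\mathbb P(\theta^\epsilon\notin\Theta)\le\sqrt2/15<0.1$. So for each $l$, with probability at least $0.8$, both $\epsilon$ and its flip in coordinate $l$ give points of $\Theta$.

**Neighbors are hard to distinguish.** The Kullback-Leibler divergence between Bernoulli laws with logits $x$ and $y$ is at most $(x-y)^2/8$. The laws of the data before and after flipping $\epsilon_l$ therefore have divergence at most $\frac18\|2\delta f_l\|_L^2\le\frac12$. By Pinsker's inequality, any test between them has average error at least $1/4$. Hence every guess $\hat\epsilon_l$ satisfies
$$\mathbb P(\hat\epsilon_l\ne\epsilon_l,\ \theta^\epsilon\in\Theta)\ge0.2.\tag{10}$$

**From testing to estimation.** Given an estimator $\hat\theta$, let $\hat x_{ij}$ be $\nabla_{ij}\hat\theta$ clipped to $[-\log b,\log b]$. Equip vectors indexed by pairs with the inner product weighted by $m\mu_{ij}$. For $\theta\in\Theta$, clipping does not increase any error and leaves errors of size at most $2\log b$. Thus
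$$(1+2\log b)\,m\,\mathcal L(\hat\theta,\theta)\ge\|\hat x-\nabla\theta\|^2.$$

The vectors $\nabla f_l$ are orthogonal, with squared norms $\gamma_l$. Let $\hat\epsilon_l$ be the sign of $\langle\hat x,\nabla f_l\rangle$, with ties broken arbitrarily. Bessel's inequality gives
$$\|\hat x-\nabla\theta^\epsilon\|^2\ge\delta^2\sum_l\gamma_l\,\mathbf 1\{\hat\epsilon_l\ne\epsilon_l\}.$$
Take expectations on the event $\theta^\epsilon\in\Theta$ and use (10):
$$\sup_{\theta\in\Theta}\mathbb E\,\mathcal L\ge\frac{0.2\,\delta^2\rho}{1+2\log b}=\frac{\rho}{20\,(1+2\log b)\log(15J)}.$$
This proves (b). ∎
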